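\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ib}{\mathbf{i}}
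\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title[SDP-REP Relaxations of Convex Quartic Optimization]{General-Purpose SDP-REP Relaxations Need Exponential Size for Convex Quartic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that no general-purpose relaxation of subexponential size, built from semidefinite and relative entropy constraints, solves convex polynomial optimization, even approximately. Here general-purpose means that the relaxation uses a fixed set of certified nonnegative polynomials, so that it is also valid for nonconvex objectives. For every $R\geq2$ we find a constant $\kappa$ and, for all large $n$, a family of strongly convex quartics with $O(n)$ terms and condition number at most $\kappa$ on $[-1,1]^n$. Every such relaxation of size less than $2^{n/\kappa}$ misses the minimum of one of them by more than $R$ times its range on the cube. The bound is unconditional. For fixed $\kappa$ it is matched by an exact relaxation of size $2^{O(n)}$.

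We also answer two questions of Dressler and Wang on the bounded degree SOS+SONC hierarchy. Their mixed convexity condition is equivalent to SOS-convexity, and first-order SONC-convexity implies second-order SONC-convexity.
\end{abstract}

\maketitle

\section{Introduction}

Most convex approaches to polynomial optimization share one design. To bound
\[
 f_K^\star=\inf\{f(\xb):\xb\in K\}
\]
from below, one fixes a tractable set $\cR$ of polynomials that are nonnegative on $K$ and maximizes $t$ subject to $f-t\in\cR$. Since the general problem is NP-hard, a small relaxation cannot be expected to work for every $f$. It is reasonable, however, to ask that it work for the easy instances, and in particular for the convex ones.

This requirement has shaped several hierarchies. \emph{Lasserre's hierarchy}~\cite{Las01}, which is based on \emph{sums of squares (SOS)} and \emph{semidefinite programming (SDP)}, is exact at its first level for \emph{SOS-convex} problems satisfying Slater's condition~\cite{HN10,Las09}. The \emph{bounded degree SOS hierarchy}~\cite{LTY17} retains this property with a semidefinite block of fixed size, and its second-order cone variant~\cite{CJL19} comes with its own class of convex problems. Dressler and Wang~\cite{DW26} recently enlarged the certificate by \emph{sums of nonnegative circuit polynomials (SONC)}, which are handled by \emph{relative entropy programming (REP)}. They introduced two notions of SONC-convexity and showed that one of them makes their \emph{B-SOS+SONC hierarchy} exact at the first level. They then asked for more general convexity conditions with this property, and for a framework that unifies them.

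For sums of squares, several limitations are known. Convex polynomials need not be SOS-convex~\cite{AP13}, and convex forms need not be SOS~\cite{Ble09,Sau23}. The order at which Lasserre's hierarchy solves a convex problem is not bounded in terms of dimension and degree~\cite{dKL11}. These results concern one specific certificate. They leave open whether some better set $\cR$, still described by a small SDP-REP problem, solves all convex instances, or at least approximates the well-conditioned ones. We show that there is no such set.

\medskip
We obtain three results. The first and main one is Theorem~\ref{thm:main}. Let $K=[-1,1]^n$ and consider quartics with
\begin{equation}\label{eq:class}
 \nabla^2f\succeq I\ \text{ on }\R^n,\qquad \nabla^2f\preceq\kappa I\ \text{ on }K .
\end{equation}
There is an absolute constant $a$ such that, for $R\geq2$, $\kappa=R^a$ and $n\geq\kappa$, every SDP-REP relaxation whose error on these quartics is at most $R\,(\max_Kf-f_K^\star)$ has size at least $2^{n/\kappa}$. This remains true if the objectives are restricted to a suitable support of size at most $\kappa n$ and the relaxation is tailored to that support. For fixed $R$, projected gradient descent solves the same instances to relative error $\varepsilon$ with $O(n\log(1/\varepsilon))$ arithmetic operations. In particular, the B-SOS+SONC hierarchy needs its level or its certificate degree to be linear in $n$ on convex problems.

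Second, the exponential order is correct. For fixed $\kappa$, we construct a semidefinite relaxation of size $2^{O(n)}$ that is exact for all quartics satisfying~\eqref{eq:class}, see Theorem~\ref{thm:upper}.

Third, we determine what the first-order convexity conditions of~\cite{DW26} cover (Theorem~\ref{thm:sonc}). The mixed SOS+SONC condition is the same as SOS-convexity. The first-order SONC-convex polynomials are, up to affine terms, the nonnegative combinations of even powers of single variables.

The lower bound uses that all members of $\cR$ are nonnegative on $K$, whether they are convex or not. All hierarchies mentioned above have this property. Methods that are valid only under a promise of convexity, such as gradient descent, are not covered. Our constants are very large, and we do not optimize them.

\medskip
The closest earlier work concerns combinatorial problems. Lee, Raghavendra, and Steurer~\cite{LRS15} showed how to turn SOS degree bounds into size bounds for arbitrary SDP relaxations, by placing a hard instance on an unknown subset of the variables. Kothari and Lin~\cite{KL26} recently obtained exponential size bounds for SDP relaxations of constraint satisfaction problems, again starting from SOS degree. Our Theorem~\ref{thm:transfer} is a transfer result of this kind, and we claim no priority for its purely semidefinite case. We prove it in full because we need explicit parameters and must allow relative entropy cones. The objectives in~\cite{LRS15,KL26} are nonconvex. Our main new ingredient is that the random parity systems of Grigoriev~\cite{Gri01} and Schoenebeck~\cite{Sch08} can be embedded in a \emph{convex} quartic without losing their gap.

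\medskip
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:transfer} contains the transfer theorem, and Section~\ref{sec:instances} constructs the convex instances. The size bounds are proved in Section~\ref{sec:size}. We treat SONC-convexity in Section~\ref{sec:sonc} and list open problems in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Let $[m]=\{1,\dots,m\}$. For a finite set $\cA\subseteq\N^n$, the space of polynomials with all exponents in $\cA$ is $\R[\cA]$. We write $\Sc^r_+$ for the cone of real positive semidefinite (PSD) matrices of order $r$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $|\ub|$ is the Euclidean norm of a vector. For $S\subseteq[m]$ we set $\yb^S=\prod_{i\in S}y_i$. Expectations over $\{\pm1\}^m$ refer to the uniform distribution.

\subsection{Convex quartic optimization}
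Throughout, $K=[-1,1]^n$ and $\osc(f)\coloneqq\max_Kf-f_K^\star$. We denote by $\cQ_{n,\kappa}$ the set of $n$-variate polynomials of degree at most four that satisfy~\eqref{eq:class}. A polynomial $f$ is \emph{SOS-convex} if $\ub^\top\nabla^2f(\xb)\ub$ is a sum of squares in $(\xb,\ub)$.

\subsection{SDP-REP relaxations}
A relative entropy constraint splits into linear constraints and scalar constraints $\nu\log(\nu/\mu)\leq t$. Each of the latter defines a convex cone in $\R^3$. We allow arbitrary cones of this dimension, which also covers power cones.

\begin{definition}
A set $Z$ has an \emph{SDP-REP lift of size $r+s$} if
\[
 Z=\{\pi(\ub):\ub\in\R^p,\ \Phi(\ub)\in\cK\},\qquad \cK=\Sc^r_+\times\cK_1\times\dots\times\cK_s,
\]
for affine maps $\pi,\Phi$ and closed convex cones $\cK_j\subseteq\R^3$.
\end{definition}

Several PSD blocks and linear inequalities can be collected in one block-diagonal matrix. Free variables and linear equations do not count toward the size.

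\begin{definition}\label{def:relaxation}
Let $\mathbf 0\in\cA$. A (general-purpose) \emph{SDP-REP relaxation of size $N$ on $\cA$} is a set $\cR\subseteq\R[\cA]$ of polynomials nonnegative on $K$ that has an SDP-REP lift of size $N$. Its value at $f\in\R[\cA]$ is
\[
 f_\cR\coloneqq\sup\{t\in\R: f-t\in\cR\}\leq f_K^\star .
\]
\end{definition}

The data of the lift are arbitrary real numbers and may depend on $n$ and $\cA$ in any way. A relaxation on a larger support restricts to one on $\cA$ without increasing the size.

\subsection{The B-SOS+SONC hierarchy}\label{subsec:hierarchy}
A \emph{circuit polynomial} is a sum of monomial squares or has the form
\[
 \sum_{\ab\in V}c_{\ab}\xb^{\ab}+c_{\bb}\xb^{\bb},\qquad c_{\ab}>0,
\]
where $V\subseteq2\N^n$ is affinely independent and $\bb=\sum_{\ab\in V}\gamma_{\ab}\ab\notin V$ with $\gamma_{\ab}>0$ and $\sum\gamma_{\ab}=1$. Unless it is a sum of monomial squares, it is nonnegative exactly when $|c_{\bb}|\leq\prod_{\ab}(c_{\ab}/\gamma_{\ab})^{\gamma_{\ab}}$, see~\cite{IdW16}. Let $\Sigma_{n,2k}$ and $C_{n,2k}$ be the cones of sums of squares and of sums of nonnegative circuit polynomials of degree at most $2k$. Their sum is the SOS+SONC cone~\cite{DKS}. Both cones have SDP-REP lifts of size polynomial in $\binom{n+2k}{2k}$; see~\cite{MCW21} for $C_{n,2k}$.

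Describe $K$ by $0\leq g_j\leq1$ with $g_j=(1+x_j)/2$. The B-SOS+SONC bound of~\cite{DW26} at level $d$ and certificate degree $2k$ is
\[
 p_d^k(f)\coloneqq\sup\Big\{t: f-t-\sum_{|\ab|_1+|\bb|_1\leq d}\lambda_{\ab\bb}\prod_{j=1}^ng_j^{a_j}(1-g_j)^{b_j}\in\Sigma_{n,2k}+C_{n,2k},\ \lambda_{\ab\bb}\geq0\Big\}.
\]
It is nondecreasing in $d$ and $k$. It is the value of a relaxation in the sense of Definition~\ref{def:relaxation}, whose size is polynomial in $\binom{2n+d}{d}$ and $\binom{n+2k}{2k}$.

\subsection{Pseudo-densities}
Following~\cite{LRS15}, a \emph{pseudo-density of order $\ell$} is a function $\rho\colon\{\pm1\}^m\to\R$ with $\E[\rho]=1$ and $\E[\rho\, g^2]\geq0$ for all polynomials $g$ of degree at most $\ell$.

\section{From sums of squares to SDP-REP relaxations}\label{sec:transfer}

In this section we convert a pseudo-density into a lower bound on the size of lifts. Arrange $mb$ Boolean variables as $\xb=(\xb_1,\dots,\xb_m)$ with $\xb_j\in\{\pm1\}^b$. An index vector $\ib\in[b]^m$ selects one variable from each block:
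\[
 \xb_{\ib}\coloneqq(x_{1,i_1},\dots,x_{m,i_m}).
\]

\subsection{Factorizations}

\begin{definition}
A nonnegative matrix $M$ has a \emph{factorization of size $r+s$} if
\[
 M(\xi,\zeta)=\langle A(\xi),B(\zeta)\rangle+\sum_{j=1}^sM_j(\xi,\zeta),
\]
where $A(\xi),B(\zeta)\in\Sc_+^r$ and each $M_j$ is an entrywise nonnegative matrix of rank at most three.
\end{definition}

The next lemma is the usual passage from lifts to factorizations, see~\cite{GPT13}.

\begin{lemma}\label{lem:factor}
Let $Z\neq\emptyset$ have an SDP-REP lift of size $N$, and let $(\varphi_\xi)$ be affine functions that are nonnegative on $Z$. Then the matrix $(\varphi_\xi(\zeta))_{\xi,\,\zeta\in Z}$ has a factorization of size at most $N+1$.
\end{lemma}

\begin{proof}
Let $\cK'$ be the smallest face of $\cK$ containing $\Phi(\R^p)\cap\cK$. It is the product of a cone isomorphic to $\Sc_+^{r'}$, with $r'\leq r$, and of $s$ cones of dimension at most three. Restrict $\ub$ to the affine space $U=\Phi^{-1}(\operatorname{span}\cK')$. By minimality, $\Phi(U)$ meets the relative interior of $\cK'$. Conic duality therefore gives $c_\xi\geq0$ and an element $W_\xi$ of the dual cone of $\cK'$, taken within its span, such that
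\[
 \varphi_\xi(\pi(\ub))=c_\xi+\langle W_\xi,\Phi(\ub)\rangle\qquad(\ub\in U).
\]
Choose a feasible preimage $\ub$ of each $\zeta\in Z$ and split the pairing along the factors of $\cK'$. The term $c_\xi$ needs one more diagonal entry.
\end{proof}

\subsection{Gram matrices with decaying entries}

We show that a PSD-valued function of $\xb$, conditioned on a well-chosen $\xb_{\ib}$, has a Gram matrix whose blocks decay geometrically with the degree. We start with one Boolean variable.

\begin{lemma}\label{lem:onebit}
Let $w\geq1$, and let $X,Y$ be symmetric matrices of order $r$ with $X\pm Y\succeq0$. Then there is $\Gamma\in\Sc_+^{2r}$ with $\|\Gamma\|^2\leq\|X\|^2+2w^4\|Y\|^2$ and
\[
 X+yY=\begin{pmatrix}I&\frac yw I\end{pmatrix}\Gamma\begin{pmatrix}I\\ \frac ywI\end{pmatrix}\qquad(y=\pm1).
\]
\end{lemma}

\begin{proof}
Define symmetric matrices $P,Q$ by $P\pm Q=(X\pm Y)^{1/2}$. Then $P^2+Q^2=X$ and $PQ+QP=Y$. The matrix
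\[
 \Gamma\coloneqq\begin{pmatrix}P\\ wQ\end{pmatrix}\begin{pmatrix}P&wQ\end{pmatrix}
\]
is PSD and satisfies the required identity. Its squared norm is
\[
 \|\Gamma\|^2=\tr P^4+2w^2\tr(P^2Q^2)+w^4\tr Q^4 .
\]
We have $\tr P^4\leq\tr\big((P^2+Q^2)^2\big)=\|X\|^2$. Since $P\succeq0$, also $\tr(PQPQ)\geq0$, and hence
\[
 \|Y\|^2=2\tr(P^2Q^2)+2\tr(PQPQ)\geq2\tr(P^2Q^2).
\]
In an orthonormal eigenbasis of $Q$, the relations $P\pm Q\succeq0$ give $(P^2)_{jj}\geq P_{jj}^2\geq Q_{jj}^2$. Thus $\tr Q^4\leq\tr(P^2Q^2)$. Altogether $\|\Gamma\|^2\leq\|X\|^2+(w^2+w^4/2)\|Y\|^2$.
\end{proof}

The coefficient of $\|X\|^2$ is one, and the estimate does not depend on $r$. This allows us to iterate without loss.

\begin{lemma}\label{lem:gram}
Let $w\geq1$, $b\geq2w^4$, and $A\colon(\{\pm1\}^b)^m\to\Sc_+^r$. There are $\ib\in[b]^m$ and a PSD matrix $\Gamma=(\Gamma_{ST})_{S,T\subseteq[m]}$, with blocks of order $r$, such that $\|\Gamma\|^2\leq\E\|A(\xb)\|^2$ and
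\[
 \E[A(\xb)\mid\xb_{\ib}=\yb]=\sum_{S,T\subseteq[m]}w^{-|S|-|T|}\,\yb^S\yb^T\,\Gamma_{ST}\qquad(\yb\in\{\pm1\}^m).
\]
\end{lemma}

\begin{proof}
Put $v(y)=(1,y/w)^\top$ and $V_j=v(y_j)\otimes\dots\otimes v(y_1)\otimes I_r$. For $j=0,\dots,m$ we construct indices $i_1,\dots,i_j$ and a PSD-valued function $\Gamma^{(j)}$ of $\xb_{j+1},\dots,\xb_m$ such that $\E\|\Gamma^{(j)}\|^2\leq\E\|A\|^2$ and
\[
 \E[A\mid x_{1,i_1}=y_1,\dots,x_{j,i_j}=y_j,\ \xb_{j+1},\dots,\xb_m]=V_j^\top\Gamma^{(j)}V_j .
\]
Let $\Gamma^{(0)}=A$. Given $\Gamma^{(j-1)}$, average over the block $\xb_j$ only and set
\[
 X=\E_{\xb_j}\big[\Gamma^{(j-1)}\big],\qquad Y_i=\E_{\xb_j}\big[x_{j,i}\,\Gamma^{(j-1)}\big]\quad(i\in[b]).
\]
These are functions of $\xb_{j+1},\dots,\xb_m$. The matrix $X+yY_i$ is the average of $\Gamma^{(j-1)}$ over all $\xb_j$ with $x_{j,i}=y$, so it is PSD for $y=\pm1$. By Bessel's inequality,
\[
 \E\|X\|^2+\sum_{i=1}^b\E\|Y_i\|^2\leq\E\|\Gamma^{(j-1)}\|^2 .
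\]
Let $i_j$ minimize $\E\|Y_i\|^2$. Since $b\geq2w^4$, we get $\E\|X\|^2+2w^4\,\E\|Y_{i_j}\|^2\leq\E\|\Gamma^{(j-1)}\|^2$. Applying Lemma~\ref{lem:onebit} to $X$ and $Y_{i_j}$ at each point $(\xb_{j+1},\dots,\xb_m)$ defines $\Gamma^{(j)}$. Finally, take $\Gamma=\Gamma^{(m)}$.
\end{proof}

\subsection{The transfer theorem}

\begin{theorem}\label{thm:transfer}
Let $1\leq\ell\leq m$ and $q\colon\{\pm1\}^m\to[0,1]$. Suppose that $\rho$ is a pseudo-density of order $\ell$ with $|\rho|\leq L$ and $\E[\rho\, q]\leq-1$. Let $\mu\geq1$, $w\geq\mu m/\ell$, and $b\geq2w^4$. If the matrix $M(\xb,\ib)=q(\xb_{\ib})$ has a factorization of size $N$, then
\[
 N\geq\frac1{7L}\Big(\frac{\mu}{e^2}\Big)^{\ell/4}.
\]
\end{theorem}

\begin{proof}
Note that $L\geq1$ and $N\geq1$.

\emph{Step 1: removing the three-dimensional cones.}
All summands of the factorization are nonnegative, so each $M_j$ has entries in $[0,1]$. Its rows lie in the unit ball, for the maximum norm, of a space of dimension at most three. Let $\delta=1/(2NL)$. By comparing volumes, a maximal $\delta$-separated set of rows has at most $(3/\delta)^3$ elements. Replace each row by a nearest row of this set. The result is a sum of at most $(6NL)^3$ nonnegative matrices of rank one, which we absorb into $A$ and $B$ as diagonal entries. Doing so for all $j$, we obtain PSD matrices $A(\xb),B(\ib)$ of order $r\leq216N^4L^3$ with
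\begin{equation}\label{eq:approx}
 |\langle A(\xb),B(\ib)\rangle-q(\xb_{\ib})|\leq\frac1{2L}.
\end{equation}

\emph{Step 2: rescaling, as in~\cite{BDP15}.}
The $B(\ib)$ are not all zero, since $\max q\geq1/L$. After compressing all matrices to the span of their ranges, the convex hull of the $B(\ib)$ contains a positive definite matrix. Let $B^\star$ maximize the determinant on this convex hull. Applying a congruence to all $B(\ib)$ and the dual congruence to all $A(\xb)$, we may assume $B^\star=I$. First-order optimality then gives $\tr B(\ib)\leq r$, and~\eqref{eq:approx} gives $\tr A(\xb)=\langle A(\xb),B^\star\rangle\leq2$. In particular, $\|B(\ib)\|\leq r$ and $\|A(\xb)\|\leq2$.

\emph{Step 3: truncation.}
Take $\ib$ and $\Gamma$ from Lemma~\ref{lem:gram}, so $\|\Gamma\|\leq2$. Then
\[
 \tilde q(\yb)\coloneqq\E[\langle A(\xb),B(\ib)\rangle\mid\xb_{\ib}=\yb]=\sum_{S,T}G_{ST}\,\yb^S\yb^T,\qquad G_{ST}=w^{-|S|-|T|}\tr(\Gamma_{ST}B(\ib)).
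\]
The matrix $G$ is PSD because $\Gamma$ and $B(\ib)$ are, and $|G_{ST}|\leq2r\,w^{-|S|-|T|}$. The terms with $|S|,|T|\leq\ell$ form a sum of squares of polynomials of degree at most $\ell$. The absolute values of all other terms add up to at most
\[
 4r\sum_{|S|>\ell}w^{-|S|}\sum_{T}w^{-|T|}\leq4r\mu^{-\ell}\Big(1+\frac\mu w\Big)^{2m}\leq4r\Big(\frac{e^2}{\mu}\Big)^{\ell}.
\]
Hence $\E[\rho\,\tilde q]\geq-4rL(e^2/\mu)^\ell$. On the other hand, \eqref{eq:approx} gives $|\tilde q-q|\leq1/(2L)$ and thus $\E[\rho\,\tilde q]\leq-1/2$. We conclude that $(\mu/e^2)^\ell\leq8rL\leq(7NL)^4$.
\end{proof}

\section{Convex quartics from parity equations}\label{sec:instances}

We now construct a nonnegative convex quartic to which a pseudo-density of linear order assigns a large negative value. The construction depends on an integer $\alpha\geq1$. We set
\begin{equation}\label{eq:parameters}
 h=800\alpha^2,\qquad\Delta=h^{14},\qquad\eta=(320\Delta)^{-4},\qquad\theta=33/\eta,
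\end{equation}
and assume $m\geq\theta$ throughout this section.

\subsection{A sparse cubic with a small Hessian}

The point of the next lemma is that (iii) holds for all $\yb$ in the cube simultaneously. Its proof separates small and large entries of $\ub$, in the spirit of Kahn and Szemer\'edi~\cite{FKS89}.

\begin{lemma}\label{lem:cubic}
There are a set $\cT$ of three-element subsets of $[m]$ and signs $\varepsilon_\tau$ for $\tau\in\cT$ such that, with $p(\yb)=\sum_{\tau\in\cT}\varepsilon_\tau\yb^\tau$:
\begin{enumerate}
\item[(i)] $\Delta m/2\leq|\cT|\leq\Delta m$, and each element of $[m]$ lies in at most $120\Delta$ triples;
\item[(ii)] for $1\leq t\leq\eta m$, any $t$ triples of $\cT$ cover more than $7t/4$ elements;
\item[(iii)] $|\ub^\top\nabla^2p(\yb)\ub|\leq(\Delta/\alpha^2)\,|\ub|^2$ for all $\yb\in[-1,1]^m$ and $\ub\in\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of the triples.}
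Draw $\Delta m$ triples independently and uniformly. For $t\leq\eta m$ and $v=7t/4$, the probability that some $t$ of them cover at most $v$ elements is at most
\[
 \Big(\frac{e\Delta m}{t}\Big)^t\Big(\frac{em}{v}\Big)^{v}\Big(\frac vm\Big)^{3t}\leq\Big(32\Delta\Big(\frac tm\Big)^{1/4}\Big)^t\leq10^{-t}.
\]
So (ii) fails with probability at most $1/9$. The case $t=2$ of (ii) shows that the triples are distinct. We also require the following property.
\begin{enumerate}
\item[$(\ast)$] For every $S\subseteq[m]$ with $|S|\leq m/h^4$, at most $9\Delta|S|/h^2$ triples meet $S$ in two or more elements.
\end{enumerate}
Let $c=9\Delta/h^2$, an integer larger than $4$, and let $1\leq s=|S|\leq m/h^4$. A random triple meets $S$ in two or more elements with probability at most $3(s/m)^2$. The probability that $cs$ triples do so is at most
\[
 \Big(\frac{e\Delta m}{cs}\cdot\frac{3s^2}{m^2}\Big)^{cs}\leq\Big(\frac{h^2s}{m}\Big)^{cs}\leq\Big(\frac sm\Big)^{cs/2}\leq\Big(\frac sm\Big)^{2s}.
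\]
There are at most $(em/s)^s$ sets of size $s$. Hence $(\ast)$ fails with probability at most $\sum_{s\geq1}(e/h^4)^s<1/9$.

Now delete every triple containing an element that lies in more than $120\Delta$ triples. Given one triple and one of its elements, the expected number of triples through this element is at most $1+3\Delta\leq4\Delta$. By Markov's inequality, each triple is deleted with probability at most $1/10$. So more than half of the triples are deleted with probability at most $1/5$. Deletion preserves (ii) and $(\ast)$. Thus some $\cT$ satisfies (i), (ii), and $(\ast)$.

\emph{Choice of the signs.}
Writing $\{i,j\}=\tau\setminus\{k\}$, we have
\begin{equation}\label{eq:hessp}
 \ub^\top\nabla^2p(\yb)\ub=\sum_{\tau\in\cT}\varepsilon_\tau\sum_{k\in\tau}2y_ku_iu_j .
\end{equation}
Choose the signs independently and uniformly. For fixed $\ub,\yb\in\{\pm1\}^m$, each triple contributes at most $6$ in absolute value. By Hoeffding's inequality, the absolute value of~\eqref{eq:hessp} exceeds $12\sqrt\Delta\,m$ with probability at most $2e^{-2m}$. We have $4^m\cdot2e^{-2m}<1$, and~\eqref{eq:hessp} is affine in each single coordinate of $\ub$ and $\yb$. So we can fix the signs such that
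\begin{equation}\label{eq:flat}
 |\ub^\top\nabla^2p(\yb)\ub|\leq12\sqrt\Delta\,m\qquad(\ub,\yb\in[-1,1]^m).
\end{equation}

\emph{Proof of (iii).}
Let $|\ub|=1$ and $\yb\in[-1,1]^m$. Regard the terms of~\eqref{eq:hessp} as the edges $\{i,j\}$ of a multigraph on $[m]$. All degrees are at most $240\Delta$. Label the ends of each edge so that $|u_i|\geq|u_j|$, and distinguish three types of edges.

If $|u_i|\leq h^3/\sqrt m$, call the edge light. The light edges contribute exactly the value of~\eqref{eq:hessp} at the vector obtained from $\ub$ by setting all entries above this threshold to zero. By~\eqref{eq:flat}, this is at most $12h^6\sqrt\Delta=12\Delta/h$ in absolute value.

An edge that is not light and has $|u_j|\leq|u_i|/h$ contributes at most $2u_i^2/h$ in absolute value. Together, these edges contribute at most $480\Delta/h$.

All remaining edges have both ends in $S=\{i:|u_i|>h^2/\sqrt m\}$, and $|S|\leq m/h^4$. By $(\ast)$, each nonempty $S'\subseteq S$ spans at most $27\Delta|S'|/h^2$ edges. It therefore contains a vertex of degree at most $54\Delta/h^2$ within $S'$. Removing such vertices one at a time orients the edges inside $S$ with all out-degrees at most $54\Delta/h^2$. For an edge directed from $i'$ to $j'$, use $2|u_{i'}u_{j'}|\leq hu_{i'}^2+u_{j'}^2/h$. These edges thus contribute at most $(54+240)\Delta/h$.

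The total is less than $800\Delta/h=\Delta/\alpha^2$.
\end{proof}

\subsection{The pseudo-density}

The following construction is due to Grigoriev~\cite{Gri01} and Schoenebeck~\cite{Sch08}. We recall it in order to record the parameters.

\begin{lemma}\label{lem:pseudo}
For $\cT$ and $p$ as in Lemma~\ref{lem:cubic}, there is a pseudo-density $\rho$ of some order $\ell$ with $m/\theta\leq\ell\leq m$ such that $|\rho|\leq\theta^{2\ell}$ and $\E[\rho\,p]=-|\cT|$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\eta m/12\rfloor$. Then $\ell\geq2$ and $\ell\geq\eta m/24\geq m/\theta$. For $J\subseteq\cT$, let $\partial J$ be the set of elements that lie in an odd number of triples of $J$. If $J$ covers $v$ elements, then at least $2v-3|J|$ of them are covered exactly once. So Lemma~\ref{lem:cubic}(ii) gives
\begin{equation}\label{eq:boundary}
 |J|\leq2|\partial J|\qquad\text{whenever }|J|\leq\eta m .
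\end{equation}
Call $U\subseteq[m]$ \emph{derivable} if $|U|\leq2\ell$ and $U=\partial J$ for some $J$ with $|J|\leq\eta m/3$. This $J$ is unique, by~\eqref{eq:boundary} applied to the symmetric difference of two candidates. Put
\[
 \chi(U)=\prod_{\tau\in J}(-\varepsilon_\tau),\qquad\rho(\yb)=\sum_{U\text{ derivable}}\chi(U)\,\yb^U .
\]
Then $\E[\rho]=1$, $\E[\rho\,\yb^\tau]=-\varepsilon_\tau$ for $\tau\in\cT$, and $|\rho|\leq(em/(2\ell))^{2\ell}\leq\theta^{2\ell}$.

Suppose that $U=\partial J$ and $U'=\partial J'$ are derivable and $|U\triangle U'|\leq2\ell$. Then~\eqref{eq:boundary} gives $|J\triangle J'|\leq4\ell\leq\eta m/3$. Hence $U\triangle U'$ is derivable and $\chi(U\triangle U')=\chi(U)\chi(U')$. It follows that derivability of $S\triangle T$ is an equivalence relation on the sets of size at most $\ell$. Choose a representative $S_0$ in each class. For $g=\sum_{|S|\leq\ell}g_S\yb^S$ we obtain
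\[
 \E[\rho\,g^2]=\sum_{S_0}\Big(\sum_{S\sim S_0}\chi(S\triangle S_0)\,g_S\Big)^2\geq0. \qedhere
\]
\end{proof}

\subsection{Convexification}

By Lemma~\ref{lem:cubic}(iii), the polynomial $|\yb|^2+(\alpha/\Delta)p$ is convex on a large box. To obtain convexity everywhere we add quartic terms, a device also used in~\cite{AOPT13}. Here they must be small on the cube, independently of $\alpha$. Write $\yb_\tau=(y_i)_{i\in\tau}$ and define
\begin{equation}\label{eq:F}
 F(\yb)\coloneqq|\yb|^2+\frac\alpha\Delta\,p(\yb)+\frac1\Delta\sum_{\tau\in\cT}|\yb_\tau|^4 .
\end{equation}

\begin{proposition}\label{prop:F}
We have $\nabla^2F\succeq I$ on $\R^m$. On $[-1,1]^m$ we have $\nabla^2F\preceq4323\,I$ and $0\leq F\leq11m$. The pseudo-density of Lemma~\ref{lem:pseudo} satisfies $\E[\rho F]\leq(10-\alpha/2)\,m$.
\end{proposition}

\begin{proof}
Let $\yb\in\R^m$. Write $\yb=\yb'+\yb''$, where $\yb'$ keeps the entries of absolute value at most $\alpha$ and $\yb''$ keeps the others. The matrix $\nabla^2p$ is linear in $\yb$, and $|y''_k|\leq y_k^2/\alpha$. So Lemma~\ref{lem:cubic}(iii) and~\eqref{eq:hessp} give
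\[
 \frac\alpha\Delta\,|\ub^\top\nabla^2p(\yb')\ub|\leq|\ub|^2,\qquad
 \frac\alpha\Delta\,|\ub^\top\nabla^2p(\yb'')\ub|\leq\frac1\Delta\sum_{\tau\in\cT}|\yb_\tau|^2|\ub_\tau|^2 .
\]
The Hessian form of $|\yb_\tau|^4$ lies between $4|\yb_\tau|^2|\ub_\tau|^2$ and $12|\yb_\tau|^2|\ub_\tau|^2$. Hence $\nabla^2F\succeq I$ everywhere, and on the cube $\nabla^2F\preceq(2+1+36\cdot120)I$.

Since $F$ and $\nabla F$ vanish at the origin, convexity gives $F\geq0$. On the cube, Euler's identity yields $6|p(\yb)|=|\yb^\top\nabla^2p(\yb)\yb|\leq\Delta m/\alpha^2$. Thus $F\leq m+m+9m$ there. Finally,
\[
 \E[\rho F]=m+(9-\alpha)|\cT|/\Delta\leq10m-\alpha m/2. \qedhere
\]
\end{proof}

\section{The size of relaxations for convex quartics}\label{sec:size}

\subsection{The lower bound}

We place $F$ on an unknown subset of the variables and apply the transfer theorem.

\begin{theorem}[Exponential lower bound]\label{thm:main}
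There is an absolute constant $a\geq 1$ with the following property. Let $R\geq2$, $\kappa=R^a$, and $n\geq\kappa$. Then there are a set $\cA\subseteq\N^n$ with $\mathbf 0\in\cA$ and $|\cA|\leq\kappa n$, and a finite family $\cF\subseteq\cQ_{n,\kappa}\cap\R[\cA]$, such that:
\begin{enumerate}
\item[(i)] every $f\in\cF$ satisfies $f(\mathbf 0)=0$ and $\nabla f(\mathbf 0)=\mathbf 0$, so that $f_K^\star=0$;
\item[(ii)] every SDP-REP relaxation $\cR$ on $\cA$ with
\[
 f_K^\star-f_\cR\leq R\cdot\osc(f)\qquad\text{for all }f\in\cF
\]
has size at least $2^{n/\kappa}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha=\lceil100R\rceil$, take the parameters~\eqref{eq:parameters}, and put
\[
 \mu=\theta^9,\qquad w=\theta^{10},\qquad b=2w^4 .
\]
These integers are bounded by a fixed polynomial in $R$. Since $R\geq2$, we can choose $a$ independently of $R$ so that
\[
 \kappa=R^a\geq\max\{4323\,b,\ 2b\theta,\ 3+4\Delta b^2\}.
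\]
Let $m=\lfloor n/b\rfloor$. Then $m\geq\theta$ and $n<2mb$. Take $F$, $\rho$, and $\ell$ from Section~\ref{sec:instances}. Arrange $mb$ of the $n$ variables in $m$ blocks of size $b$. For $\ib\in[b]^m$, let $\xb_{\ib}^{c}$ consist of the $n-m$ variables not selected by $\ib$, and set
\[
 f_{\ib}(\xb)\coloneqq b\,F(\xb_{\ib})+\tfrac12|\xb_{\ib}^{c}|^2,\qquad\cF\coloneqq\{f_{\ib}:\ib\in[b]^m\}.
\]
Clearly (i) holds. Proposition~\ref{prop:F} gives $f_{\ib}\in\cQ_{n,\kappa}$ and $\osc(f_{\ib})<12mb$. Let $\cA$ consist of $\mathbf 0$ and all exponents that occur in $\cF$. Counting pure powers, cubic terms, and mixed quartic terms, we get
\[
 |\cA|\leq1+2n+\Delta mb^3+3\Delta mb^2\leq\kappa n .
\]

Let $\cR$ be as in (ii), of size $N$. For each $\ib$ there is $t_{\ib}\geq-12Rmb$ with $f_{\ib}-t_{\ib}\in\cR$. On $\{\pm1\}^m$ define
\[
 q(\yb)\coloneqq\frac{bF(\yb)+(n-m)/2+12Rmb}{24Rmb}.
\]
By Proposition~\ref{prop:F}, we have $0\leq q\leq1$ and
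\[
 \E[\rho\,q]\leq\frac{11-\alpha/2+12R}{24R}\leq-1 .
\]
Regard $\xb\in(\{\pm1\}^b)^m$ as a point of $K$ by setting the other $n-mb$ coordinates to one. Then
\[
 24Rmb\cdot q(\xb_{\ib})=(f_{\ib}-t_{\ib})(\xb)+(t_{\ib}+12Rmb).
\]
Evaluation at $\xb$ is a linear function that is nonnegative on $\cR$. The last summand is nonnegative and does not depend on $\xb$. By Lemma~\ref{lem:factor}, the matrix $(q(\xb_{\ib}))$ thus has a factorization of size at most $N+2$.

Since $m/\ell\leq\theta$, Theorem~\ref{thm:transfer} applies with $L=\theta^{2\ell}$. As $\theta\geq33\cdot320^4$, it gives
\[
 N+2\geq\frac17\Big(\frac{\theta}{e^2}\Big)^{\ell/4}\geq\frac{320^{\ell}}7 .
\]
Hence $N\geq2^\ell$, and $\ell\geq m/\theta\geq n/(2b\theta)\geq n/\kappa$.
\end{proof}

\begin{remark}
Degree four is the smallest possible: a convex polynomial of degree at most three is a quadratic, hence SOS-convex. If convexity is required only on $K$, cubics suffice. Indeed, without the last sum in~\eqref{eq:F}, all estimates of Proposition~\ref{prop:F} remain true on the cube, and the proof above is unchanged.
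\end{remark}

\subsection{Consequences}

The polynomial dependence on $R$ gives a polynomially large error for all relaxations of moderate size.

\begin{corollary}
Let $n\geq4^a$. For every SDP-REP relaxation $\cR$ of size less than $2^{\sqrt n}$ on the exponents of degree at most four, there is a strongly convex quartic $f$ with $f_K^\star-f_\cR>n^{1/(2a)}\osc(f)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $R=n^{1/(2a)}$, so that $\kappa=\sqrt n$.
\end{proof}

Next, we return to the hierarchy of Section~\ref{subsec:hierarchy}.

\begin{corollary}
Let $R\geq2$ and $\kappa=R^a$. There is $\delta>0$ such that, for all large $n$, some $f\in\cQ_{n,\kappa}$ with at most $\kappa n$ terms satisfies
\[
 p_d^k(f)<f_K^\star-R\cdot\osc(f)\qquad\text{for all }d,k\leq\delta n .
\]
\end{corollary}

\begin{proof}
By monotonicity it suffices to treat $d=k=\lfloor\delta n\rfloor$. This relaxation has size $2^{O(\delta\log(1/\delta)n)}$, which is less than $2^{n/\kappa}$ for small $\delta$ and large $n$.
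\end{proof}

The theorem also limits every certificate of convexity that can be tested by an SDP-REP feasibility problem in which the coefficients of $f$ appear affinely.

\begin{corollary}
Let $\kappa=2^a$ and $n\geq\kappa$. Let $Z$ be a set of convex polynomials of degree at most four that contains $\cQ_{n,\kappa}$. Then every SDP-REP lift of $Z$ has size at least $2^{n/\kappa}$.
\end{corollary}

\begin{proof}
Take $\cA$ and $\cF$ for $R=2$. The set $\cR=\{f\in Z\cap\R[\cA]:f(\mathbf 0)=0,\ \nabla f(\mathbf 0)=\mathbf 0\}$ is a linear section of $Z$ and consists of nonnegative polynomials. It contains $\cF$, so it is a relaxation that is exact on $\cF$.
\end{proof}

\subsection{An exact relaxation of exponential size}

For the converse we combine the integrated Hessian of Helton and Nie~\cite{HN10} with a matrix-valued Bernstein expansion. The latter is a relative of the matrix P\'olya theorem of~\cite{SH06}. As before, $g_j=(1+x_j)/2$.

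\begin{theorem}\label{thm:upper}
Let $\nu\geq\max\{2,\kappa\}$ be an integer. Every $f\in\cQ_{n,\kappa}$ can be written as
\begin{equation}\label{eq:upper}
 f-f_K^\star=\sum_{j=1}^n\big(\lambda_jg_j+\lambda_j'(1-g_j)\big)+\sum_{\ab\in\{0,\dots,\nu\}^n}\sigma_{\ab}\prod_{j=1}^ng_j^{a_j}(1-g_j)^{\nu-a_j}
\end{equation}
with $\lambda_j,\lambda_j'\geq0$ and $\sigma_{\ab}\in\Sigma_{n,2}$. In particular, a semidefinite relaxation of size $(n+1)(\nu+1)^n+2n$ is exact on $\cQ_{n,\kappa}$.
\end{theorem}

\begin{proof}
Let $\zb$ minimize $f$ on $K$. By Taylor's formula,
\[
 f(\xb)-f(\zb)=\nabla f(\zb)^\top(\xb-\zb)+(\xb-\zb)^\top H(\xb)(\xb-\zb),
\]
where $H(\xb)=\int_0^1(1-t)\nabla^2f(\zb+t(\xb-\zb))\,dt$. By the optimality conditions at $\zb$, the first summand has the form of the first sum in~\eqref{eq:upper}. The matrix polynomial $H$ has degree at most two, and $\frac12I\preceq H\preceq\frac\kappa2I$ on $K$. Let $H_j$ be its coefficient at $x_j^2$. For $\vb\in K$ put
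\[
 \widetilde H(\vb)=H(\vb)-\frac1{\nu-1}\sum_{j=1}^n(1-v_j^2)H_j .
\]
The average of $H$ over the points $(\pm\sqrt{1-v_j^2})_j$ is $H(\mathbf 0)+\sum_j(1-v_j^2)H_j$. Therefore $\sum_j(1-v_j^2)H_j\preceq\frac{\kappa-1}2I$, and so $\widetilde H(\vb)\succeq0$.

For $\xb\in K$, let $\xi_1,\dots,\xi_n$ be independent, where $\xi_j$ is the average of $\nu$ independent random signs with mean $x_j$. Then
\[
 \E[\xi_j]=x_j,\qquad\E\Big[\xi_j^2-\frac{1-\xi_j^2}{\nu-1}\Big]=x_j^2,
\]
and hence $H(\xb)=\E[\widetilde H(\xi_1,\dots,\xi_n)]$. The value $\xi_j=2a_j/\nu-1$ has probability $\binom{\nu}{a_j}g_j^{a_j}(1-g_j)^{\nu-a_j}$. Since each $(\xb-\zb)^\top\widetilde H(\vb)(\xb-\zb)$ lies in $\Sigma_{n,2}$, this proves~\eqref{eq:upper} on $K$, and thus as an identity of polynomials.
\end{proof}

For fixed $\kappa\geq2^a$, Theorems~\ref{thm:main} and~\ref{thm:upper} show that the smallest SDP-REP relaxation for $\cQ_{n,\kappa}$ has size $2^{\Theta(n)}$. This is so whether one asks for exactness or only for an error of at most $2\osc(f)$.

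\section{SONC-convexity}\label{sec:sonc}

A small relaxation can thus be exact only on a proper subclass of the convex problems. We now identify the subclasses proposed in~\cite{DW26}. For $f$ of degree at most $2k$, let
\[
 g_f(\xb,\yb)=f(\xb)-f(\yb)-\nabla f(\yb)^\top(\xb-\yb).
\]
Dressler and Wang call $f$ \emph{first-order SONC-convex} if $g_f\in C_{2n,2k}$, and \emph{second-order SONC-convex} if $\ub^\top\nabla^2f(\xb)\ub\in C_{2n,2k}$. They ask whether the first notion implies the second. They also ask whether the mixed condition $g_f\in\Sigma_{2n,2k}+C_{2n,2k}$, which still yields first-level exactness, defines a larger class than its two constituents.

\begin{theorem}\label{thm:sonc}
Let $f$ be a polynomial of degree at most $2k$.
\begin{enumerate}
\item[(i)] We have $g_f\in\Sigma_{2n,2k}+C_{2n,2k}$ if and only if $f$ is SOS-convex.
\item[(ii)] The polynomial $f$ is first-order SONC-convex if and only if it is the sum of an affine function and $\sum_{i=1}^n\sum_{j=1}^kc_{ij}x_i^{2j}$ with all $c_{ij}\geq0$. In this case $f$ is second-order SONC-convex.
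\end{enumerate}
\end{theorem}

\begin{proof}
In a decomposition of $g_f$ into squares and nonnegative circuit polynomials, every summand vanishes on the diagonal $\xb=\yb$. Let $c$ be a nonzero circuit summand. It is not a sum of monomial squares. Split its exponents as $\ab=(\ab',\ab'')$ and $\bb=(\bb',\bb'')$ according to $(\xb,\yb)$.

At each point $(\yb,\yb)$ with $\yb>0$, equality holds in the weighted AM-GM inequality for the outer terms of $c$. So $c_{\ab}\yb^{\ab'+\ab''}/\gamma_{\ab}$ does not depend on $\ab\in V$. Hence $\ab'+\ab''$ equals one even vector $\vb$ for all $\ab\in V$, and for some $\lambda>0$,
\begin{equation}\label{eq:circuit}
 c(\xb,\yb)=\lambda\Big(\sum_{\ab\in V}\gamma_{\ab}\,\xb^{\ab'}\yb^{\vb-\ab'}-\xb^{\bb'}\yb^{\vb-\bb'}\Big).
\end{equation}

(i) Substitute $\xb=\yb+t\ub$ with $\yb>0$, and let $s_i=\log(1+tu_i/y_i)$. Then~\eqref{eq:circuit} becomes
\[
 \lambda\,\yb^{\vb}e^{\langle\bb',\mathbf s\rangle}\Big(\sum_{\ab\in V}\gamma_{\ab}\,e^{\langle\ab'-\bb',\mathbf s\rangle}-1\Big).
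\]
The bracket has no constant or linear term in $\mathbf s$, so the coefficient of $t^2$ is
\[
 \frac\lambda2\sum_{\ab\in V}\gamma_{\ab}\Big(\yb^{\vb/2}\sum_{i=1}^n(a_i'-b_i')\frac{u_i}{y_i}\Big)^2 .
\]
This is a sum of squares of polynomials, because $v_i=0$ forces $a_i'=b_i'=0$. A square that vanishes on the diagonal also contributes a square to the coefficient of $t^2$. For $g_f(\yb+t\ub,\yb)$ this coefficient is $\frac12\ub^\top\nabla^2f(\yb)\ub$, so $f$ is SOS-convex. Conversely, $g_f$ is a sum of squares for every SOS-convex $f$ by~\cite[Theorem~3.1]{AP13}.

(ii) Grade $\R[\xb,\yb]$ by $\N^n$, giving both $x_i$ and $y_i$ the $i$-th unit vector as degree. The polynomial~\eqref{eq:circuit} is homogeneous of degree $\vb$. If $f=\sum_{\vb}f_{\vb}\xb^{\vb}$, the component of $g_f$ of degree $\vb$ is $g_{f_{\vb}\xb^{\vb}}$. So $g_f\in C_{2n,2k}$ implies that each of these components is nonnegative, that is, each term $f_{\vb}\xb^{\vb}$ is convex.

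A term involving two different variables vanishes on two coordinate hyperplanes, whose convex hull is $\R^n$. If it is convex, it is bounded above and hence zero. A nonzero convex term of degree at least two in a single variable has even degree and a positive coefficient. Thus $f$ has the stated form.

Conversely, $g_{x^{2j}}=x^{2j}-2j\,xy^{2j-1}+(2j-1)y^{2j}$ is a nonnegative circuit polynomial, as observed in~\cite{DW26}. Finally, for $f$ of the stated form, $\ub^\top\nabla^2f(\xb)\ub$ is a sum of monomial squares.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

General-purpose SDP-REP relaxations need size $2^{\Theta(n)}$ to minimize convex quartics of a sufficiently large constant condition number on the cube. The lower bound holds even for sparse objectives and very coarse accuracy. Adding semidefinite or relative entropy certificates of subexponential size therefore cannot extend first-level exactness to all convex problems. The first-order conditions based on SONC polynomials do not go beyond SOS-convexity at all.

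Three questions seem natural. First, our condition number is a large constant. Does the exponential bound hold for every $\kappa>1$? Second, our relaxations must be valid for nonconvex objectives. How large must a lift be if it has to describe the epigraph of just one convex quartic? Third, Step~1 in the proof of Theorem~\ref{thm:transfer} uses that relative entropy cones split into cones of bounded dimension. We do not know whether the bound extends to quantum relative entropy cones or to hyperbolicity cones.

\end{document}
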